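# The Last Hypothesis of the Perceptron and of Passive-Aggressive Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, the Perceptron and the Passive-Aggressive (PA) algorithm share the mistake bound $M=R^2\|\mathbf u\|^2$. We show that the classifiers they hold at the end of training behave very differently. For every fixed $k$, after $k$ passes in a fixed order over $n$ independent examples, the worst-case expected error of the Perceptron is
$$\Theta\big(\min\{1,\;M^{k+1/2}/n\}\big).$$
A single pass therefore misses the optimal rate $M/n$, and each further pass loses another factor of $M$. If $k$ may grow with $M$, even $e^{\Omega(\sqrt M)}$ examples can be insufficient. In contrast, the expected error of PA after $k$ passes is at most $M(2\log_2(n+1))^{2k}/n$. We also show that reshuffling between passes limits the expected error of the Perceptron to $O(M^2/n)$ for all $k$.

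## 1. Introduction

This paper determines how well the Perceptron generalizes when it is trained for a prescribed number of passes and its last weight vector is returned. The answer exhibits a large worst-case advantage of aggressive updates.

Crammer et al. (2006) introduced the PA family, which updates whenever the margin is below one. They observed that its bound in the separable case coincides with the bound $M$ of Novikoff (1962) for the Perceptron of Rosenblatt (1958). Here $M=1/\gamma^2$, where $\gamma$ is the normalized margin. This bound gives no reason to prefer either algorithm. They also named the conversion of their algorithms to batch learners as a direction for further work. We study the most direct conversion, which cycles through the sample $k$ times and keeps the result.

The table gives the sample size beyond which the expected error is at most $\varepsilon$ for every distribution with margin $\gamma$. In it, $k$ is fixed and $\varepsilon$ is small.

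| Training procedure | Sample size | Source |
|---|---|---|
| Perceptron, run until it is consistent | $\Theta(\gamma^{-2}/\varepsilon)$ | classical |
| Perceptron, one pass | $\Theta(\gamma^{-3}/\varepsilon)$ | Thm. 7 |
| Perceptron, $k$ passes | $\Theta(\gamma^{-(2k+1)}/\varepsilon)$ | Thm. 7 |
| PA, $k$ passes | $\tilde O(\gamma^{-2}/\varepsilon)$ | Thm. 11 |
| Perceptron, any number of reshuffled passes | $O(\gamma^{-4}/\varepsilon)$ | Thm. 12 |

The exponent has a simple explanation. A learner with only $M$ mistakes to spend can be bad at the end of training only if its mistakes are timed to occur there. Counting $M$ rare mistakes locates the end of the first pass to within $n/\sqrt M$ rounds. Spending $M$ more mistakes in this window gives an error rate of $M^{3/2}/n$. In the second pass, the learner can recognize the last of these examples and start a burst that is $M$ times denser, and so on. We show that separable data can make the Perceptron carry out this search. We also show that no deterministic mistake-driven algorithm can search faster, up to a factor depending on $k$. PA cannot amplify information in this way, because its update is nonexpansive.

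Known generalization bounds for the Perceptron take one of two routes. The first selects among, or combines, the intermediate hypotheses (Littlestone, 1989; Helmbold and Warmuth, 1995; Freund and Schapire, 1999; Cesa-Bianchi et al., 2004). The second trains until the sample is classified correctly (Vapnik and Chervonenkis, 1974; Hanneke and Kontorovich, 2021). Both can attain the rate $M/n$, and neither covers the last hypothesis after a prescribed number of passes. Orabona et al. (2015) gave mistake bounds for PA that improve on those of the Perceptron, but these also concern cumulative performance.

For one pass, PA is a random projection method. Its last iterate was bounded at rate $n^{-1/2}$ by Attia et al. (2025) and at a near-optimal rate by Schliserman and Koren (2026). Dereziński and Dong (2026) treat linear equations. We claim no novelty for the case $k=1$ of our PA bound. The new part is the treatment of repeated passes, in which the examples are no longer independent of the weights.

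Several of our tools have precedents. Decomposing a sample according to its essential examples is standard in sample compression and scenario optimization (Campi and Garatti, 2008). Learning updates were used to emulate computations by Abbe and Sandon (2020). Vansover-Hager et al. (2025) showed that a second pass of stochastic gradient descent can overfit on specially designed convex losses, whereas we can choose only the distribution. Our analysis of PA uses stability through nonexpansiveness (Hardt et al., 2016) and a comparison of suffix averages (Shamir and Zhang, 2013).

Sec. 2 fixes notation. Sec. 3 proves the upper bound for mistake-driven algorithms, and Sec. 4 matches it for the Perceptron. We treat PA in Sec. 5 and reshuffling in Sec. 6, and list limitations and open questions in Sec. 7.

## 2. Problem Setting

The algorithms below see an example $(\mathbf x,y)$ only through $\mathbf a=y\mathbf x$, so we call $\mathbf a$ the example. Any distribution of $\mathbf a$ arises from balanced labels, by drawing $y$ uniformly and setting $\mathbf x=y\mathbf a$.

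Let $M$ be a positive integer. A distribution $\mathcal D$ on a Euclidean space is *$M$-separable* if there are $R$ and $\mathbf u$ with $R^2\|\mathbf u\|^2\le M$ such that, almost surely, $\|\mathbf a\|\le R$ and $\mathbf u\cdot\mathbf a\ge1$. We call $\mathbf w\cdot\mathbf a$ the *score* of $\mathbf a$, and define
$$\operatorname{err}(\mathbf w)=\Pr[\mathbf w\cdot\mathbf a\le0],\qquad \ell(\mathbf w;\mathbf a)=\max\{0,1-\mathbf w\cdot\mathbf a\}.$$
The sample $S_n=(\mathbf a_1,\dots,\mathbf a_n)$ is drawn independently from $\mathcal D$ and processed as in Fig. 1.

> INPUT: sample $S_n$, number of passes $k$
>
> INITIALIZE: $\mathbf w=\mathbf 0$
>
> For $j=1,\dots,k$ and for $t=1,\dots,n$, set $\mathbf w\leftarrow\mathbf w+\tau\mathbf a_t$, where
> - $\tau=1$ if $\mathbf w\cdot\mathbf a_t\le0$, and $\tau=0$ otherwise (Perceptron)
> - $\tau=\ell(\mathbf w;\mathbf a_t)/\|\mathbf a_t\|^2$ (PA)
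> - $\tau=\ell(\mathbf w;\mathbf a_t)/(\|\mathbf a_t\|^2+\frac1{2C})$ (PA-II)
>
> OUTPUT: $\mathbf w$

*Figure 1: Training for $k$ passes in a fixed order.*

We write $\mathcal E_k(M,n)$ for the supremum, over $M$-separable distributions, of the expected error of the Perceptron's output.

A deterministic online algorithm is *conservative* if its state changes only when it makes a mistake. It has *mistake bound $M$* if it errs at most $M$ times on every sequence taken from some set of probability one, with repetitions allowed. By Novikoff's theorem, the Perceptron is such an algorithm for every $M$-separable distribution. PA is not conservative.

## 3. Analysis of Conservative Algorithms

Fix $k$ and a conservative algorithm with mistake bound $M$. A position in the sample is *active* if a mistake is made there in at least one pass. The *skeleton* of the sample is the subsequence of examples at active positions. It has length at most $M$, and $k$ passes over it produce the same updates as $k$ passes over the sample.

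Our first lemma says that no statistic of the skeleton can single out the sample size more precisely than $n/\sqrt M$.

**Lemma 1** *Let $F\ge0$ be a function of the skeleton, and let $f(n)$ be its expectation on $S_n$. For $n\ge2M$,*
$$f(n)\le\frac{5\sqrt M}{n}\sum_{n'\ge0}f(n').$$

**Proof** Let $Z$ be a sequence of length $m\le M$ that is its own skeleton. It has $m+1$ gaps, counting the two ends. In gap $i$ the algorithm holds one state in each pass. Let $q_i$ be the probability that a random example is classified correctly by all $k$ of these states.

A sample that carries $Z$ at specified positions has exactly those positions active if and only if every other example is classified correctly by all the states of its gap. Summing over the gap lengths gives
$$f(n)=\sum_{m\le M}\int F(Z)\,h_{n-m}(Z)\,d\mathcal D^m(Z),\qquad h_r(Z)=\sum_{g_0+\dots+g_m=r}\ \prod_{i=0}^m q_i^{g_i},\tag{1}$$
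where the integral is over sequences that are their own skeletons.

Let $(U_0,\dots,U_m)$ be uniform on the simplex and put $X=\sum_iq_iU_i$. The Dirichlet integral $\mathbb E\prod_i U_i^{g_i}=m!\prod_i g_i!/(r+m)!$ shows that $h_r=\binom{r+m}{m}\mathbb E X^r$.

Take $r=n-m\ge n/2$ and $0\le j\le J=\lfloor n/(4\sqrt M)\rfloor$, so that $j^2/r^2\le1/(4M)$. Cauchy-Schwarz gives $(\mathbb EX^r)^2\le\mathbb EX^{r-j}\,\mathbb EX^{r+j}$, and therefore
$$h_r^2\le h_{r-j}h_{r+j}\prod_{l=1}^m\Big(1-\frac{j^2}{(r+l)^2}\Big)^{-1}\le\frac43\,h_{r-j}h_{r+j}.$$
Hence $h_r\le(h_{r-j}+h_{r+j})/\sqrt3$, and by Eq. (1), $f(n)\le(f(n-j)+f(n+j))/\sqrt3$. Summing over $-J\le j\le J$ yields $(2J+1)f(n)\le\frac2{\sqrt3}\sum_{n'}f(n')$. Since $2J+1\ge n/(4\sqrt M)$ and $8/\sqrt3<5$, the lemma follows. ■

To bound the sum, we let the sample grow and retrain from scratch after each new example. Call a run *unfinished* if each of its $k$ passes contains a mistake.

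**Lemma 2** *Almost surely, there are at most $\binom{M-1}{k}$ values of $n$ for which the run on $S_n$ is unfinished and its output errs on $\mathbf a_{n+1}$.*

**Proof** The *profile* of a run is $(m_1,\dots,m_k)$, where $m_j$ is the number of mistakes in pass $j$. Append $\mathbf a_{n+1}$ to $S_n$. If the states at the ends of all $k$ passes classify it correctly, the profile is unchanged. Otherwise, let $j$ be the first pass whose final state errs on it. Then $m_1,\dots,m_{j-1}$ are unchanged and $m_j$ increases by one.

Thus the profile is nondecreasing in lexicographic order, and it increases strictly after each $n$ counted in the lemma. These values of $n$ have distinct profiles. Each such profile has positive entries, and its sum is at most $M-1$ because a further mistake is possible. There are $\binom{M-1}k$ such vectors. ■

**Theorem 3** *For every conservative algorithm with mistake bound $M$ and all $k,n\ge1$, the expected error after $k$ passes over $S_n$ is at most*
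$$\frac1n\left(2M+5\sqrt M\binom{M-1}{k}\right).$$

**Proof** We may assume $n\ge2M$. Apply Lemma 1 with $F$ equal to the error of the output if the run is unfinished, and zero otherwise. By Lemma 2, $\sum_{n'}f(n')\le\binom{M-1}{k}$.

In any other run, some pass has no mistake, so the output is that of the algorithm run until it is consistent. The expected error of that procedure is at most $M/(n+1)$, by the classical leave-one-out argument. Indeed, among $n+1$ examples at most $M$ are ever active. Deleting any other example leaves the output unchanged, and this output is correct on the deleted example. ■

As a function of $k$, this bound rises to an exponential peak and returns to $O(M/n)$ at $k=M$. We show next that the rise really occurs.

## 4. Lower Bounds for the Perceptron

We first describe a machine that searches for the end of the sample. We then simulate it by the Perceptron, and finally choose the probabilities of the examples. Throughout, $k$ and $m$ are positive integers.

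### 4.1 The Machine

The state of the machine is a vector $\mathbf z$ of integer registers. A *rule* is a pair $(\mathbf v,\theta)$, and it is *enabled* when $\mathbf v\cdot\mathbf z+\theta\le0$. When an enabled rule is presented, it *fires*, and $\mathbf v$ is added to $\mathbf z$.

All registers start at zero. They are of three kinds.

- The *locations* are $p_{j,0},\dots,p_{j,m}$ and $q_{j,1},\dots,q_{j,m}$ for $1\le j<k$, together with $p_{k,0}$ and $p_{k,1}$.
- There is one *bell* $b$.
- For $1\le j<k$ and $1\le i\le m$, *cell* $(j,i)$ has a counter $c$ and flags $f_1,\dots,f_{K_j}$. We call a flag index $\sigma$ a *signature*. The numbers $K_j$ are chosen later.

Fig. 2 lists the rules. In it, $\mathbf e(\cdot)$ denotes the unit vector of a register, and $c,f_\sigma$ belong to cell $(j,i)$.

| Rule | $\mathbf v$ | $\theta$ | $\mathbf v\cdot\mathbf z+\theta$ |
|---|---|---|---|
| step$(j,i,\sigma)$ | $\mathbf e(p_{j,i})-\mathbf e(p_{j,i-1})+\mathbf e(c)+\mathbf e(f_\sigma)$ | 1 | $(1-p_{j,i-1}+p_{j,i})+(c+f_\sigma)$ |
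| freeze$(j,i)$ | $\mathbf e(q_{j,i})-\mathbf e(p_{j,i})-\mathbf e(b)$ | 2 | $(1-p_{j,i}+q_{j,i})+(1-b)$ |
| arm$(j,i,\sigma)$ | $\mathbf e(p_{j,i-1})-\mathbf e(q_{j,i})-2\mathbf e(f_\sigma)$ | 3 | $(1-q_{j,i}+p_{j,i-1})+2(1-f_\sigma)$ |
| exit$(j,i)$ | $\mathbf e(p_{j+1,0})-\mathbf e(p_{j,i})-\mathbf e(c)$ | 3 | $(1-p_{j,i}+p_{j+1,0})+(2-c)$ |
| swing$(i)$, $i\in\{0,1\}$ | $\mathbf e(p_{k,1-i})-\mathbf e(p_{k,i})$ | 1 | $(1-p_{k,i}+p_{k,1-i})$ |

*Figure 2: The rules of the machine.*

The machine is started from outside by setting $p_{1,0}=1$, and the bell is rung from outside by setting $b=1$. After the start, the following invariants hold. Exactly one location equals 1 and the others equal 0, and we say that the *token* is at that location. The bell is 0 or 1. Each cell is in one of five conditions, with all unlisted flags zero:

- *empty*: $c=0$;
- *holding $\sigma$*: $c=1$, $f_\sigma=1$;
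- *armed with $\sigma$*: $c=1$, $f_\sigma=-1$;
- *recalled*: $c=2$;
- *spent*: $c=1$.

Under these invariants, every bracket in the last column of Fig. 2 is nonnegative. A rule is therefore enabled exactly when all its brackets vanish. This gives the following behavior, which preserves the invariants.

- **step**$(j,i,\sigma)$ moves the token from $p_{j,i-1}$ to $p_{j,i}$. It requires the cell to be empty or armed with $\sigma$. In the first case the cell then holds $\sigma$, and in the second it becomes recalled.
- **freeze**$(j,i)$ moves the token from $p_{j,i}$ to $q_{j,i}$. It requires $b=1$ and resets $b$ to 0.
- **arm**$(j,i,\sigma)$ moves the token from $q_{j,i}$ back to $p_{j,i-1}$. It requires the cell to hold $\sigma$, and arms it.
- **exit**$(j,i)$ moves the token from $p_{j,i}$ to $p_{j+1,0}$. It requires the cell to be recalled, and leaves it spent.
- **swing** moves the token between $p_{k,0}$ and $p_{k,1}$.

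In the intended run, the token steps along level $j$ near the end of pass $j$. The bell stops it at the beginning of the next pass. The machine then arms the last step it took, waits for that same example to return, and proceeds to level $j+1$.

### 4.2 Simulation by the Perceptron

Put $B=120km$, $H=2B+1$, $\Lambda=\sqrt H$ and $\delta=1/(4k)$. We add orthonormal directions $\mathbf e_1,\dots,\mathbf e_4$ and $\mathbf e'_1,\dots,\mathbf e'_n$ to the register coordinates. Each rule $(\mathbf v,\theta)$ is identified with the example
$$\mathbf v+(2\theta-1)\,\mathbf e_1/\Lambda.$$
The remaining examples are, with $1\le l\le n$,
$$\begin{aligned}
\text{ring}_l&=\mathbf e'_l+\mathbf e(b)+\delta\mathbf e_4, &\text{wind}_l&=-(1+\delta)\mathbf e'_l+\delta\mathbf e_4,\\
\text{init}&=-\mathbf e(b)+\mathbf e_1/\Lambda+\mathbf e_2/2+2\mathbf e_3,\qquad &\text{clock}_\pm&=\mathbf e_1/\Lambda\pm\mathbf e_2,\\
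\text{start}&=\mathbf e(p_{1,0})-\mathbf e_1/\Lambda+\mathbf e_3/4.
\end{aligned}$$
Every example has squared norm at most 7 and inner product at least 1 with $\mathbf u=\Lambda\mathbf e_1+8\mathbf e_3+4k\mathbf e_4$. We may thus take
$$R^2\|\mathbf u\|^2=7(240km+65+16k^2).\tag{2}$$

Starting at position 3, search the sample greedily for the alternating subsequence $\text{clock}_-,\text{clock}_+,\dots$ of length $B$. Let $t_0$ be the position where it ends, and let $t_1$ be the first occurrence of start after $t_0$.

The *machine run* on the sample makes $k$ passes and ignores examples that are not rules. It is started at position $t_1$ of pass 1, and its bell is rung at position 1 of each later pass.

**Lemma 4** *Suppose that the sample begins with $\mathrm{ring}_l$ followed by $\mathrm{init}$, contains no other copy of $\mathrm{ring}_l$, contains $\mathrm{wind}_l$, and has $t_1\le n$. Suppose also that the machine run fires at most $2km$ rules and has $b=0$ at the end of each pass. Then the Perceptron's output gives a negative score to every rule that is enabled at the end of the machine run.*

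**Proof** The first example has score 0 and the second has score $-1$, so both cause updates. Write $w_1=h/\Lambda$. After these two updates, the register coordinates of $\mathbf w$ vanish, $h=1$, $w_2=1/2$, $w_3=2$ and $w_4=\delta$.

We show by induction over the remaining rounds that the register coordinates of $\mathbf w$ equal $\mathbf z$, that $h\ge1$, $w_2=\pm1/2$ and $w_3\ge2$, and that the examples behave as follows.

*Init.* Its score is $-b+h/H+w_2/2+2w_3>0$, so it causes no further update.

*Ring and wind.* Each of $\text{ring}_l$ and $\text{wind}_l$ causes one update per pass, so $0<\delta w_4\le2k\delta^2=\delta/2$. To verify this, let $x=\mathbf w\cdot\mathbf e'_l$. After position 1 of pass $j$ we have $x=1-(j-1)\delta\ge3/4$. The first copy of $\text{wind}_l$ then has negative score and changes $x$ to $-j\delta$. Later copies in that pass have positive score. At the beginning of the next pass $b=0$, so $\text{ring}_l$ has score $-j\delta+\delta w_4<0$, and its update rings the bell. Ring and wind examples with other indices have score at least $\delta w_4>0$.

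*Clock.* The scores are $h/H\pm w_2$. If $h\le B$, exactly one of them is negative, and its update flips $w_2$ and increases $h$ by one. If $h>B$, both are positive. Thus $h$ reaches $B+1$ at position $t_0$ of pass 1.

*Start.* Before its first update, its score is $1/2-h/H$, which is positive for $h\le B$ and negative for $h>B$. So this update occurs at $t_1$. It places the token, lowers $h$ to $B$ and raises $w_3$ to $9/4$. From then on, clock updates never raise $h$ above $B+1$, and each rule update adds at most 5 to $h$. Hence
$$B\le h\le B+1+10km,\qquad\text{so that}\qquad |h/H-1/2|\le1/20.\tag{3}$$
The score of start is now $p_{1,0}+9/16-h/H>0$.

*Rules.* The score of a rule is $\mathbf v\cdot\mathbf z+(2\theta-1)h/H$. Before the start, $\mathbf z=\mathbf 0$ and the score is positive. Afterwards, by Eq. (3), it is within $1/4$ of $\mathbf v\cdot\mathbf z+\theta-1/2$. Since $\mathbf v\cdot\mathbf z+\theta$ is an integer, the score is negative if the rule is enabled and positive otherwise. This completes the induction and proves the lemma. ■

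### 4.3 The Distribution

Because the sample is reused, the rule that the machine is waiting for may depend on later positions. The next lemma deals with this dependence. For a set $\mathcal G$ of examples, the *$\mathcal G$-pattern* of a sample lists the positions that hold members of $\mathcal G$, together with those members.

**Lemma 5** *Scan the positions in any fixed order. For each $t$, let $\mathcal C_t$ be a set of probability $r>0$, disjoint from $\mathcal G$, that is determined by the $\mathcal G$-pattern and the examples scanned before $t$. Then the events $\{\mathbf a_t\in\mathcal C_t\}$ are independent and have probability $r$.*

**Proof** Let $\pi=1-\mathcal D(\mathcal G)$, and call a position free if its example is outside $\mathcal G$. Given the pattern, the examples at free positions are independent. So the events occur independently with probability $r/\pi$ at free positions, and never occur elsewhere. Positions are free independently with probability $\pi$. ■

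**Theorem 6** *Let $k\ge1$, $L=4000k$ and $\lambda=2\ln L$. Let $m\ge8L\lambda^2$ and $n$ be positive integers such that*
$$\varepsilon:=\frac{m^{3/2}}{100\,n}\Big(\frac m{4\lambda}\Big)^{k-1}\le\frac1{560L\lambda^2}.$$
*There is a finitely supported $(1700km)$-separable distribution on which, with probability at least $1/300$, the Perceptron has error at least $\varepsilon$ after $k$ passes over $S_n$.*

**Proof** We use the examples of Sec. 4.2. Since $m\ge10^4k$, the quantity in Eq. (2) is at most $1700km$.

*Parameters.* Put $g=m/(4\lambda)$, so that $g\ge2L\lambda$. For $1\le j\le k$ let
$$r_j=\frac{m^{3/2}}{100\,n}\,g^{j-1},\qquad D_j=\frac\lambda{r_j},\qquad d_j=\frac1{Lr_j},\qquad K_j=\lceil2Lnr_j\rceil.$$
Let $D_0=gD_1=25n/\sqrt m\le n/4$, and define $r_0$ by $2+B/r_0=n-3D_0/4$. Then
$$r_k=\varepsilon,\qquad nr_j\ge m,\qquad r_jD_{j-1}=m/4,\qquad D_{j+1}\le d_j/2\ \ (j<k),\qquad r_0\le2B/n.$$

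We assign probabilities as follows.

| Example | Probability of each |
|---|---|
| $\text{ring}_l$, $\text{wind}_l$ | $1/(4n)$ |
| $\text{clock}_\pm$ | $r_0$ |
| start | $r_1$ |
| step$(j,i,\sigma)$ | $r_j/K_j$ |
| freeze$(j,i)$, exit$(j,i)$ | $2L\lambda r_j$ |
| arm$(j,i,\sigma)$ | $4\lambda/n$ |
| swing$(i)$ | $r_k$ |

Since $K_j\le3Lnr_j$, the rules of a level $j<k$ have total probability at most $17L\lambda mr_j=68L\lambda^2r_{j+1}$. Also $2r_0\le480kr_1\le Lr_k$. The rules, the clocks and start therefore have total probability at most $140L\lambda^2r_k\le1/4$. We give the remainder, which is at least $1/4$, to init.

*The opening event.* Let $E$ be the event that, for some $l$, the sample begins with $\text{ring}_l$ and init, contains no other $\text{ring}_l$, and contains exactly one $\text{wind}_l$. Then
$$\Pr[E]\ge\frac1{16}\cdot\frac{n-2}{4n}\Big(1-\frac1{2n}\Big)^{n-3}\ge\frac1{160}.$$

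*The intended run.* We now define positions $t_2,\dots,t_k$ directly from the sample. Any $t_j$ with $j\ge1$ that is undefined or smaller than $n/2$ is replaced by $n$.

Given $t_j$ with $j<k$, scan the positions in the order $\lfloor n/2\rfloor+1,\dots,n,1,\dots,\lfloor n/2\rfloor$, keeping a counter $i$ that starts at 0. Call a position a *hit* if it holds step$(j,\min\{i+1,m\},\sigma)$ for some $\sigma$. Increase the counter at hits in $(t_j,n]$ and nowhere else.

Let $i_j$ be the final value of the counter, $s_j$ the position of its last increase, and $\sigma_j$ the signature at that position. If $i_j\notin\{1,\dots,m\}$, use the defaults $i_j=\sigma_j=1$ and $s_j=n$. Let $t_{j+1}$ be the first occurrence of exit$(j,i_j)$ after $s_j$.

We require three global conditions:

1. $t_0\in[n-D_0,\,n-D_0/2]$.
2. Start occurs in $(n-D_0/2,\,n-D_0/4]$.
3. At most $2m$ swings occur in $(n-D_{k-1},n]$.

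We also require, for each $1\le j<k$:

4. There are fewer than $m$ hits in $(n-D_{j-1},n]$.
5. There is a hit in $(n-D_j,n]$.
6. There is no hit in $(n-d_j,n]$ or in $(1,1+d_j]$.
7. freeze$(j,i_j)$ occurs in $(1,1+d_j]$.
8. arm$(j,i_j,\sigma_j)$ occurs in $(n/4,n/2]$.
9. exit$(j,i_j)$ occurs in $(n-d_j,\,n-d_j/2]$.
10. Unless the defaults were used, step$(j,i_j,\sigma_j)$ occurs only at $s_j$.

*Probability of the conditions.* Every interval above has some length $x\ge2$, and so contains between $x/2$ and $2x$ positions. A Bernoulli process of rate $r$ misses such an interval with probability at most $e^{-rx/2}$, and has at most $2rx$ points in it in expectation. Note that $e^{-\lambda/2}=1/L$.

On an infinite extension of the sample, $t_0-2$ is a sum of $B$ independent geometric variables. Thus $t_0$ has mean $n-3D_0/4$ and variance at most $n^2/B$. By Chebyshev's inequality, condition 1 fails with probability at most $16m/(625B)\le1/L$. Condition 2 fails with probability at most $e^{-m/32}\le1/L$. The count in condition 3 is binomial with mean at most $m$, so this condition fails with probability at most $1/m\le1/L$.

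The position $t_j$ is determined by the pattern of the set $\mathcal G$ consisting of the clocks, start, and the steps and exits of levels below $j$. By Lemma 5, the hits of level $j$ form a Bernoulli process of rate $r_j$. The count in condition 4 has mean at most $m/2$, so this condition fails with probability at most $2/m\le1/L$. Conditions 5 and 6 fail with probability at most $1/L$ and $4/L$, respectively.

After adding the steps of level $j$ to $\mathcal G$, the pattern determines $i_j$ and $\sigma_j$. Lemma 5 then applies to the rule named in each of conditions 7, 8 and 9. Each of these fails with probability at most $1/L$.

For condition 10, reveal the sample with the signatures of the steps erased. This determines $i_j$ and $s_j$, while the signatures remain independent and uniform. Let $N_i$ be the number of examples of the form step$(j,i,\cdot)$. Then
$$\mathbb E\max_iN_i\le nr_j+\Big(\sum_i\operatorname{Var}N_i\Big)^{1/2}\le nr_j+\sqrt{mnr_j}\le2nr_j.$$
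So condition 10 fails with probability at most $2nr_j/K_j\le1/L$.

The failure probabilities sum to at most $(3+10(k-1))/L\le1/400$. Hence $E$ and all the conditions hold together with probability at least $1/160-1/400>1/300$.

*The run on this event.* We claim that the token reaches $p_{j,0}$ at position $t_j$ of pass $j$, that $b=0$ at that moment, and that $n-D_{j-1}\le t_j\le n-D_j$. For $j=1$ this follows from conditions 1 and 2.

Assume the claim for some $j<k$. The cells of level $j$ are empty, so for the rest of pass $j$ the machine fires exactly at the hits. By conditions 4, 5 and 6, we have $1\le i_j<m$ and $n-D_j<s_j\le n-d_j$. The pass ends with $b=0$, with the token at $p_{j,i_j}$, and with cell $(j,i_j)$ holding $\sigma_j$.

The bell rings at position 1 of pass $j+1$. By conditions 6 and 7, freeze$(j,i_j)$ fires before any further step, at a position no later than $1+d_j\le n/4$, and resets the bell. By condition 8, the cell is armed no later than position $n/2$, and $n/2<s_j$. The only enabled rule is then step$(j,i_j,\sigma_j)$, which fires at $s_j$ by condition 10.

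The enabled rules are now exit$(j,i_j)$ and the rules step$(j,i_j+1,\cdot)$. None of the latter occurs in $(s_j,n]$, because $s_j$ was the last hit in $(t_j,n]$. So the exit fires at $t_{j+1}$. By condition 9,
$$n-D_j<t_{j+1}\le n-d_j/2\le n-D_{j+1},$$
which proves the claim for $j+1$.

At most $m+3$ rules fire at each level $j<k$, and at most $2m$ fire at level $k$ by condition 3. The total is at most $2km$, so Lemma 4 applies. At the end of pass $k$, one of the two swings is enabled. The Perceptron misclassifies it, and its probability is $r_k=\varepsilon$. ■

Combining the two bounds gives our main result.

**Theorem 7** *For every $k\ge1$ there is $c_k>0$ such that, for all $M\ge2$ and $n\ge1$,*
$$c_k\min\Big\{1,\frac{M^{k+1/2}}n\Big\}\;\le\;\mathcal E_k(M,n)\;\le\;\min\Big\{1,\frac{7M^{k+1/2}}n\Big\}.$$

**Proof** The upper bound follows from Thm. 3. For the lower bound, the condition on $\varepsilon$ in Thm. 6 has the form $m^{k+1/2}\le c_k'n$. Let
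$$m=\Big\lfloor\min\big\{M/(1700k),\ (c'_kn)^{1/(k+1/2)}\big\}\Big\rfloor.$$
If $m\ge8L\lambda^2$, Thm. 6 gives $\mathcal E_k(M,n)\ge\varepsilon/300$, which has the required order.

Otherwise, $M$ or $n$ is bounded in terms of $k$, and it suffices to show $\mathcal E_k(M,n)\ge1/(4n)$. Take two orthonormal examples and give one of them probability $1/(2n)$. With probability at least $1/2$ it is absent from the sample, and then its score is zero. ■

The explicit dependence on $k$ in Thm. 6 shows that no polynomial bound holds uniformly in the number of passes.

**Corollary 8** *For every sufficiently large $M$, there are $k\le\sqrt M$, $n=e^{\Omega(\sqrt M)}$ and an $M$-separable distribution on which, with probability at least $1/300$, the Perceptron has error at least $1/M$ after $k$ passes over $S_n$.*

**Proof** Take $k=\lfloor c\sqrt M/\ln M\rfloor$ and $m=\lfloor M/(1700k)\rfloor$. For a small absolute constant $c$ and large $M$, we have $m\ge8L\lambda^2$. Let $n$ be the smallest size allowed by Thm. 6. Since $m/(4\lambda)\ge k$, we get $n\ge k^{k-1}=e^{\Omega(\sqrt M)}$. By minimality of $n$, $\varepsilon\ge1/(1120L\lambda^2)\ge1/M$. ■

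## 5. Analysis of Passive-Aggressive Algorithms

We treat PA and PA-II together, with $\nu=0$ for PA and $\nu=1/(2C)$ for PA-II. Let $T_{\mathbf a}$ be the update map of Fig. 1, and define the *residual*
$$\rho_{\mathbf a}(\mathbf w)=\ell(\mathbf w;\mathbf a)\big/\sqrt{\|\mathbf a\|^2+\nu}.$$
The residual is 1-Lipschitz in $\mathbf w$, and $\|T_{\mathbf a}\mathbf w-\mathbf w\|\le\rho_{\mathbf a}(\mathbf w)$. Both inequalities in the next lemma are standard. The second comes from the per-round estimate in Lemma 1 of Crammer et al. (2006).

**Lemma 9** *For all $\mathbf w$ and $\mathbf v$,*
$$\|T_{\mathbf a}\mathbf w-T_{\mathbf a}\mathbf v\|^2+\big(\rho_{\mathbf a}(\mathbf w)-\rho_{\mathbf a}(\mathbf v)\big)^2\le\|\mathbf w-\mathbf v\|^2,\tag{4}$$
$$\|T_{\mathbf a}\mathbf w-\mathbf v\|^2\le\|\mathbf w-\mathbf v\|^2+\rho_{\mathbf a}(\mathbf v)^2.\tag{5}$$

**Proof** Let $\ell$ and $\ell'$ be the losses of $\mathbf w$ and $\mathbf v$, and let $Q=\|\mathbf a\|^2+\nu$. Eq. (4) follows by expanding the square and using $(\ell-\ell')(\mathbf w-\mathbf v)\cdot\mathbf a\le-(\ell-\ell')^2$ and $\|\mathbf a\|^2\le Q$. For Eq. (5) we may assume $\ell>0$. Then $(\mathbf w-\mathbf v)\cdot\mathbf a\le\ell'-\ell$, so the squared distance grows by at most $(2\ell\ell'-\ell^2)/Q\le\ell'^2/Q$. ■

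Eq. (4) has a consequence that we call the *deletion property*. Compare the runs on a sample with and without a contiguous block $I$. Let $\Delta_i(I)$ be the distance between the weights of the full run just before and just after the block in pass $i$. At any common moment, the two runs differ by at most the sum of $\Delta_i(I)$ over the visits to $I$ completed so far. The same sum bounds the Euclidean norm of the sequence of differences between their residuals, from that moment until the next visit.

Now consider a sample of size $N\ge16$. Let $\rho_j(t)$ be the residual at position $t$ of pass $j$. With $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$, define
$$F_j(t)=\|\rho_j(t)\|_{L^2},\qquad G_j(t)=\sum_{i\le j}F_i(t),\qquad A_j=\max_{t>N/2}G_j(t).$$
Telescoping Eq. (4) with $\mathbf v=\mathbf u$ gives
$$\sum_{j,t}F_j(t)^2\le\|\mathbf u\|^2,\qquad\text{and hence}\qquad\sum_tG_j(t)^2\le j\|\mathbf u\|^2.\tag{6}$$
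So $F_j$ is small on average. We show that it also changes little under shifts.

**Lemma 10** *Let $W_j=\sum_{i<j}A_i+2j^{3/2}\|\mathbf u\|/\sqrt N$. For every integer $1\le s\le N/4$,*
$$\Big(\sum_{N/4<t\le N-s}\big(F_j(t+s)-F_j(t)\big)^2\Big)^{1/2}\le2\sqrt s\,W_j.$$

**Proof** We first bound the movement across a block $I_p=\{p+1,\dots,p+s\}$. Let $\mathbf v$ be the weight vector just before the block in pass $i$. By Eq. (5), $\Delta_i(I_p)^2\le\sum_{t\in I_p}\rho_{\mathbf a_t}(\mathbf v)^2$.

Fix $t\in I_p$. Form a second sample by moving $\mathbf a_t$ to position $p+1$, and mark its residuals with primes. The two samples have the same distribution, and they coincide once $\mathbf a_t$ is deleted. Applying the deletion property to each, and using the Lipschitz property, gives
$$\rho_{\mathbf a_t}(\mathbf v)\le\rho'_i(p+1)+\sum_{l<i}\big(\rho'_l(p+1)+\rho_l(t)\big).$$
Consequently,
$$\|\Delta_i(I_p)\|_{L^2}^2\le\sum_{t\in I_p}\big(G_i(p+1)+G_i(t)\big)^2.\tag{7}$$

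Next, fix $0\le p\le N/4$ and form a new sample by moving the last $s$ examples to the block $I_p$. Its distribution is again unchanged. An example at a position $t\in(N/4,N-s]$ now sits at $t+s$.

We compare both samples with the one in which the $s$ moved examples are deleted. When the examples at these positions are processed in pass $j$, the moved block has been visited $j-1$ times in the original sample and $j$ times in the new one. By the deletion property and the triangle inequality in $L^2$, the left-hand side of the lemma is at most
$$\sum_{i<j}\|\Delta_i(I_{N-s})\|_{L^2}+\sum_{i\le j}\|\Delta_i(I_p)\|_{L^2}.$$

By Eq. (7), the first sum is at most $2\sqrt s\sum_{i<j}A_i$. The second is at most $j\sqrt{V_p}$, where $V_p=\sum_{t\in I_p}(G_j(p+1)+G_j(t))^2$. Eq. (6) gives $\sum_pV_p\le4sj\|\mathbf u\|^2$. There are more than $N/4$ choices of $p$, so one of them has $V_p\le16sj\|\mathbf u\|^2/N$. This choice proves the lemma. ■

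**Theorem 11** *Assume that $\|\mathbf a\|\le R$ and $\mathbf u\cdot\mathbf a\ge1$ almost surely. Let $\mathbf w$ be the output of PA or PA-II after $k$ passes over $S_n$, and let $\mathbf a$ be a fresh example. Then*
$$\mathbb E\operatorname{err}(\mathbf w)\le\mathbb E\,\ell(\mathbf w;\mathbf a)^2\le\big(2\log_2(n+1)\big)^{2k}\,\frac{(R^2+\nu)\|\mathbf u\|^2}{n+1}.$$

**Proof** Put $N=n+1$ and $x=2\log_2N$. A mistake implies $\ell\ge1$, and $\ell^2\le(R^2+\nu)\rho^2$. It therefore suffices to prove $\|\rho_{\mathbf a}(\mathbf w)\|_{L^2}\le x^k\|\mathbf u\|/\sqrt N$. For $N<16$ this holds because $\rho_{\mathbf a}(\mathbf w)\le\|\mathbf w-\mathbf u\|\le\|\mathbf u\|$ and $x^2\ge N$.

Let $N\ge16$, and append $\mathbf a$ to the sample as its $N$th example. The deletion property gives $\rho_{\mathbf a}(\mathbf w)\le\sum_{i\le k}\rho_i(N)$, so $\|\rho_{\mathbf a}(\mathbf w)\|_{L^2}\le A_k$.

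To bound $A_j$, fix $t>N/2$ and let $q=\lfloor\log_2(N/4)\rfloor$. For $0\le r\le q$, let $\mu_r$ be the mean of $F_j$ over $(t-2^r,t]$. For $r<q$, Cauchy-Schwarz and Lemma 10 with $s=2^r$ give
$$\mu_r-\mu_{r+1}=\frac1{2s}\sum_{t-2s<t'\le t-s}\big(F_j(t'+s)-F_j(t')\big)\le W_j.$$
Since $2^q>N/8$, Eq. (6) gives $\mu_q\le3\|\mathbf u\|/\sqrt N$. As $\mu_0=F_j(t)$, we obtain, with $A_0=0$,
$$A_j\le A_{j-1}+3\|\mathbf u\|/\sqrt N+(\log_2N-2)W_j\le(x/2)\,W_j.$$

Write $\beta_j=A_j\sqrt N/\|\mathbf u\|$, so that $\beta_j\le\frac x2\big(\sum_{i<j}\beta_i+2j^{3/2}\big)$. We show by induction that $\beta_j\le x^j$. The case $j=1$ is immediate. For $j\ge2$, since $x\ge8$, we have $\sum_{i<j}\beta_i\le\frac87x^{j-1}$ and $2j^{3/2}\le\frac67x^{j-1}$, which completes the induction. ■

We can now compare the two algorithms. No learner has worst-case expected error below order $\min\{1,M/n\}$, since $M$ orthonormal instances can be labeled arbitrarily. For each fixed $k$, the last hypothesis of PA is thus optimal up to logarithmic factors. For $n\ge M^{k+1/2}$, the last hypothesis of the Perceptron is suboptimal by a factor of order $M^{k-1/2}$.

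## 6. Reshuffling

The machine of Sec. 4 relies on meeting an example at the same position in consecutive passes. The next theorem shows that the growth of the exponent depends on this.

**Theorem 12** *Let a conservative algorithm with mistake bound $M$ make $k$ passes over $S_n$, each in an independent uniformly random order. For every $k\ge1$, its output has expected error at most $M(M+3)/(2(n+1))$.*

**Proof** Put $N=n+1$. First consider a single pass, from a fixed state, over $N$ fixed items in random order. Let $P_i$ be the probability that the $i$th mistake of this pass occurs at its last position. We claim that $P_i\le i/N$.

Generate the order from independent uniform arrival times in $[0,1]$. Let $\phi_i$ be the density of the time of the $i$th mistake, so that $\int_0^1\phi_i\le1$. The order is independent of the sorted arrival times, and only the largest of these has nonzero density at 1, namely $N$. Thus $\phi_i$ is a polynomial with $\phi_i(1)=NP_i$.

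Now fix an ordered $i$-tuple of distinct items, each of which is misclassified by the state that the preceding ones produce. Let them arrive at times $ts_1<\dots<ts_{i-1}<t$. They are the first $i$ mistakes exactly when every other item $y$ avoids those times in $[0,t]$ at which it would be misclassified. These times have measure $tx_y$, where $x_y\in[0,1]$ depends on the tuple and on $s$, but not on $t$. Hence
$$\phi_i(t)=t^{i-1}\sum_{\text{tuples}}\ \int_{0<s_1<\dots<s_{i-1}<1}\prod_y(1-tx_y)\,ds\ \ge\ t^{i-1}\phi_i(1).$$
Integrating over $t$ gives $\phi_i(1)\le i$, which proves the claim.

Run $k$ reshuffled passes on $N$ examples, and let $J$ be the index that comes last in pass $k$. Deleting it leaves a reshuffled run on $n$ examples, for which $\mathbf a_J$ is fresh. If the output of that run errs on $\mathbf a_J$, then the full run errs on $\mathbf a_J$ in some pass.

The index $J$ is independent of the first $k-1$ passes, so a mistake on it in those passes has probability at most $M/N$. By the claim, a mistake on it in pass $k$ has probability at most $\sum_{i\le M}i/N$. Adding the two bounds proves the theorem. ■

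## 7. Discussion

We determined the worst-case error of the Perceptron's last hypothesis for every fixed number of passes, up to a factor that depends only on that number. The Perceptron turns out to be as bad as a conservative algorithm with its mistake bound can be. PA has the same mistake bound and is nearly optimal.

The lower bound is a worst-case statement. Its distribution depends on $n$ and $k$, its constants are large, and its dimension grows with $n$. For $k=1$ the bell and the ring and wind examples are unnecessary, and the construction reduces to six points in $\mathbb R^5$. The failure is also different from overfitting, since the misclassified example typically appears in the sample and a check of the training error would reveal it.

Three questions remain open. Thm. 11 becomes uninformative once $k$ is of order $\log n/\log\log n$, and we do not know whether PA has a polynomial sample bound that is uniform in $k$. We have not proved that the exponent 2 in Thm. 12 is tight. Finally, our argument does not cover PA-I, whose clipped update need not satisfy Eq. (4).
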